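# Kolmogorov Widths Determine the Error Floor of Decoding-Free Gradient Coding with Adversarial Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient coding lets a central server estimate a gradient from the servers that respond in time. In a decoding-free scheme the replies are simply averaged, so accuracy depends only on how the data are placed. We determine how accurate a data-dependent placement can be, uniformly over the model parameters, when an adversary silences half of the servers. Suppose each server stores $\tau$ weighted data points. For every loss with bounded gradients, the optimal error, in the limit of many servers and the worst case over datasets, is $\delta_\tau/\sqrt\tau$, up to absolute constant factors in the error and in the index. Here $\delta_n$ is the worst-case $L_2$ Kolmogorov width of the gradients. Every attainable rate $\tau^{-\alpha}$ with $\alpha<1$ is also attained, up to a sampling term, by a partition with no redundancy, if the number of servers is a power of two. For generalized linear models with bounded data of arbitrary dimension, the rate $\tau^{-1/2}$ can be improved by a power of $\tau$ on every parameter ball if and only if the loss is real-analytic. For logistic regression with data in the unit ball and parameters of norm at most $R$, the optimal exponent is $1$ if $R<\pi$, and otherwise lies between $\frac12+\frac2\pi\arctan\frac\pi R$ and $\frac12+\frac{2.8}R$.

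**Index Terms:** Coded Computing, Gradient Coding, Adversarial Stragglers, Kolmogorov Widths, Discrepancy, Generalized Linear Models.

## I. Introduction

This paper connects gradient coding (GC) with approximation theory, in order to determine how much straggler tolerance can be gained by inspecting the data before distributing it.

Most gradient codes ignore the data. They replicate all points equally often, and the central server decodes the replies it receives. Charalambides, Pilanci and Hero [1] proposed a different design for least squares. Blocks are replicated according to their leverage scores, and the replies are added without decoding. Their analysis assumes random stragglers, and they leave adversarial stragglers and other computational problems as future work. The underlying question is the following. *For a given loss, how accurate can a decoding-free scheme be against adversarial stragglers, if the placement may depend on the data?*

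We answer it for every loss with bounded gradients. Suppose that each server stores $\tau$ points and that an adversary chooses which half of the servers respond. Adding servers does not in general drive the error to zero. There is a floor $\mathcal E(\tau)$, defined in (3) as a worst case over datasets. We prove that for $\tau\ge64$,

$$c\,\frac{\delta_{4\tau}}{\sqrt\tau}\ \le\ \mathcal E(\tau)\ \le\ 32\,\frac{\delta_{\lfloor\tau/32\rfloor-2}}{\sqrt\tau},\tag{1}$$

where $c>0$ is absolute. The width $\delta_n$ measures how well the directional derivatives of the loss, viewed as functions of the data point, are approximated by an $n$-dimensional function space. Data-oblivious placement gives the rate $\tau^{-1/2}$, so the width is the gain from knowing the data.

The gain does not come from making each server accurate. If the gradients of $N\ge2\tau$ points are orthonormal, any convex combination of $\tau$ of them is at distance at least $(2\tau)^{-1/2}$ from their mean. However, the adversary can only exploit a direction in which many servers err together. It therefore suffices that, for each parameter vector and each direction, most servers are accurate.

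Our main contributions are:

1. a data-dependent placement for any loss with bounded gradients, with an error bound for every number of servers (Theorem 1);
2. a matching converse for the floor, which allows arbitrary replication and arbitrary real weights (Theorem 2);
3. a proof that every attainable rate $\tau^{-\alpha}$ with $\alpha<1$ is attained, up to a sampling term, by an unweighted partition, when the number of servers is a power of two (Theorem 3 and Corollary 2);
4. a characterization by analyticity of the generalized linear models that admit a polynomial gain in arbitrary dimension, with two-sided bounds for logistic regression (Theorem 4 and Corollary 3).

Subsections I-A and I-B review earlier work, and Section II sets up the model. Section III contains the general results, Section IV treats generalized linear models, and Section V lists what remains open. Three proofs are given in the appendices.

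### A. Related Work on Approximate GC

Exact recovery of arbitrary partial gradients despite $s$ stragglers requires $s+1$ copies of each point [2]. Approximate codes lower this cost by using expanders [3], [6], random graphs [4] or block designs [5]; recent constructions include [7], [8]. These codes do not depend on the data. Data-dependent replication appears in [9], based on row norms, and in [1], based on block leverage scores. Both consider random stragglers. See [10] for a survey.

| Scheme | Loss | Stragglers | Guarantee |
|---|---|---|---|
| Expander codes, $r$ copies [3] | bounded gradients | adversarial | error $O(r^{-1/2})$ |
| Leverage score GC [1] | least squares | random | subspace embedding |
| Oblivious, convex weights (Remark 1) | logistic | adversarial | error $\Omega(\tau^{-1/2})$ |
| *Theorems 1 and 2* | bounded gradients | adversarial | optimal floor (1) |
| *Theorem 4, one copy* | logistic, $R<\pi$ | adversarial | error $O(\tau^{-1}+N^{-1/2})$ |

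*Table I. Schemes with fixed decoding coefficients. In the adversarial rows, half of the servers respond.*

### B. Related Work on Discrepancy and Quadrature

Combining an $n$-dimensional approximation with Monte Carlo sampling, to gain a factor $n^{-1/2}$, is classical in numerical integration [11], [12]. We implement this idea with nonnegative weights, using balanced sampling [13] and the walk of Lovett and Meka [14]. Our partitions use the Gram–Schmidt walk [15], with the added identity coordinates of [16].

Kernel thinning [17] attains error about $1/\tau$ for each *fixed* function in a kernel space. Karnin and Liberty [18] construct coresets for analytic losses that are accurate for *all* parameters, with a dependence on the dimension. Our guarantee is uniform over parameters and straggler sets, and for generalized linear models it is free of the dimension.

Our converse builds on the volume method for hereditary discrepancy [19], [20]. The additional step, which handles unbounded real weights without losing a logarithm, is a comparison of maximal minors of different orders. The use of power-series kernels for sigmoids follows [21], and the use of spherical harmonics for ridge functions is standard [22].

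## II. Notation and Background

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The symbol $\gamma$ denotes a standard Gaussian vector. The constants $c,C>0$ are absolute unless stated otherwise.

### A. Coded Computing Model

Let $\ell(x;z)$ be a differentiable loss, with parameters $x$ in a subset $\mathcal X$ of a Hilbert space and data points $z$ in a measurable space $\mathcal Z$. A dataset $\mathcal D=(z_1,\dots,z_N)$, in which points may repeat, has empirical measure $P$ and gradient $g(x)=\frac1N\sum_i\nabla\ell(x;z_i)$.

A *placement of load $\tau$* on $m$ servers is a matrix $W\in\mathbb R^{m\times N}$ with at most $\tau$ nonzero entries in each row. It may depend on $\mathcal D$, but not on $x$. Server $j$ returns $\hat g_j(x)=\sum_iW_{ji}\nabla\ell(x;z_i)$. With $q$ responders, $1\le q<m$, and $s=m-q$ stragglers, the error is

$$\operatorname{err}_q(W)=\max_{|S|=q}\ \sup_{x\in\mathcal X}\Big\|\frac1q\sum_{j\in S}\hat g_j(x)-g(x)\Big\|.\tag{2}$$

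By convexity, this also bounds the error for larger sets $S$. The *floor* is

$$\mathcal E(\tau)=\sup_{\mathcal D}\ \limsup_{m\to\infty}\ \inf_W\ \operatorname{err}_{\lceil m/2\rceil}(W).\tag{3}$$

When $N=m\tau$, a *partition* is a placement in which every point lies on exactly one server, and every server averages its $\tau$ points. A partition returns the exact gradient if nobody straggles.

### B. Kolmogorov Widths

The *gradient class* of the loss is

$$\mathcal F=\{z\mapsto\langle\nabla\ell(x;z),v\rangle:\ x\in\mathcal X,\ \|v\|\le1\}.$$

Throughout, we assume that these functions are measurable and uniformly bounded. Note that $\mathcal F=-\mathcal F$. For a probability measure $Q$ on $\mathcal Z$, define

$$d_n(Q)=\inf_{\dim V\le n}\ \sup_{f\in\mathcal F}\operatorname{dist}_{L_2(Q)}(f,V),\qquad \delta_n=\sup_Qd_n(Q).$$

For an empirical measure, the infimum is attained by compactness.

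Let $\Gamma=\Gamma(\mathcal D)$ be the least constant such that

$$\mathbb E\sup_{f\in\mathcal F}\sum_e\gamma_ec_ef(z_{i_e})\le\Gamma\|c\|\tag{4}$$

for all finite sequences of indices $i_e\in[N]$ and reals $c_e$. Grouping equal indices shows that $\Gamma\le\sqrt N\sup_{f,z}|f(z)|<\infty$. For the smooth models of Section IV, $\Gamma$ is bounded independently of $N$ and of the dimension. We call $\Gamma/\sqrt N$ the *sampling term*, since it is the usual bound for uniform convergence from $N$ samples.

### C. Imbalance

Put $\Delta_j(f)=\sum_i(W_{ji}-1/N)f(z_i)$, and define

$$\operatorname{imb}(W)=\sup_{f\in\mathcal F}\frac1m\sum_{j=1}^m|\Delta_j(f)|.$$

**Lemma 1.** *Every placement satisfies*

$$\tfrac15\min\{1,s/q\}\operatorname{imb}(W)\le\operatorname{err}_q(W)\le\tfrac mq\operatorname{imb}(W).$$

*Proof.* We have $\operatorname{err}_q(W)=\max_S\sup_f\frac1q\sum_{j\in S}\Delta_j(f)$, which gives the upper bound.

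For the lower bound, fix $f$. Let $y_j=\Delta_j(f)$, with mean $\bar y$, and let $e=\operatorname{err}_q(W)$. Then $|\bar y|\le e$. Let $\Sigma(k)$ be the sum of the $k$ largest numbers $y_j-\bar y$. This function is concave, vanishes at $0$ and $m$, and has maximum $\frac12\sum_j|y_j-\bar y|$. Hence

$$\frac{\min\{q,s\}}{2m}\sum_j|y_j-\bar y|\le\Sigma(q)\le2qe.$$

It follows that $\frac1m\sum_j|y_j|\le5qe/\min\{q,s\}$. ∎

### D. Probabilistic Tools

We use symmetrization, the contraction principle, Gaussian concentration and the Sudakov–Fernique inequality in their standard forms [23]. We also use two further results.

**Gram–Schmidt walk** [15]. Given vectors $v_e$ of norm at most one, a randomized algorithm using polynomially many arithmetic operations returns signs $\chi_e$ such that $Y=\sum_e\chi_ev_e$ satisfies $\mathbb Ee^{\langle Y,y\rangle}\le e^{C\|y\|^2}$ for all $y$.

**Talagrand's comparison theorem** [23, Sec. 8.6]. For such a vector $Y$ and every bounded set $T$, we have $\mathbb E\sup_{y\in T}\langle Y,y\rangle\le C\,\mathbb E\sup_{y\in T}\langle\gamma,y\rangle$.

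## III. Gradient Coding from Kolmogorov Widths

### A. Balanced Sampling

Each server starts with the whole dataset and discards points in stages. The remaining points are reweighted so that the averages of all functions in a subspace $V$ stay exact. One stage is provided by the following version of the Lovett–Meka lemma, proved in Appendix A.

**Lemma 2.** *Let $E\subseteq\mathbb R^K$ be a subspace of codimension at most $K/16-1$. There is a symmetric random vector $\chi\in E\cap[-1,1]^K$ that always has at least $K/4$ coordinates equal to $-1$, and satisfies $\mathbb E\Psi(\chi)\le\mathbb E\Psi(8\gamma)$ for every convex function $\Psi$.*

> **Algorithm 1: Balanced Sampling for One Server**
>
> **Input:** $\mathcal D$, a load $\tau\ge64$, and a subspace $V\subseteq L_2(P)$ with $\dim V\le\lfloor\tau/32\rfloor-2$.
>
> **Initialize:** $w_i=1/N$ for all $i$. Set $K_k=\tau(8/7)^k$, and choose $k_0$ with $K_{k_0}\ge N$.
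>
> **For** $k=k_0,\dots,1$, if $L=|\operatorname{supp}w|$ exceeds $K_{k-1}$:
> 1. Set $J=\{i:0<w_i\le2/L\}$.
> 2. Set $E=\{\chi\in\mathbb R^J:\sum_{i\in J}w_i\chi_iu(z_i)=0\text{ for all }u\in V\text{ and for }u=1\}$.
> 3. Draw $\chi$ from Lemma 2, and replace $w_i$ by $w_i(1+\chi_i)$ for $i\in J$.
>
> **Output:** $w$.

**Theorem 1.** *Let $\tau\ge64$ and $n=\lfloor\tau/32\rfloor-2$, and let $V$ attain $d_n(P)$. Generate the rows of $W$ independently by Algorithm 1. Then every row is a probability vector with at most $\tau$ nonzero entries, and for all $1\le q<m$,*

$$\mathbb E\operatorname{err}_q(W)\le32\sqrt{\frac sq}\cdot\frac{d_n(P)}{\sqrt\tau}+351\,\frac mq\cdot\frac{\Gamma}{\sqrt{m\tau}}.$$

*Proof.* The updates preserve nonnegativity and total mass. In an executed stage, $|J|\ge L/2\ge\tau/2$. The codimension of $E$ is at most $n+1\le|J|/16-1$, so Lemma 2 applies. The stage removes at least $L/8$ points. By induction, at most $K_{k-1}$ points remain after stage $k$, and at most $\tau$ remain at the end. Since each $\chi$ is symmetric, $w$ is a martingale with $\mathbb Ew_i=1/N$.

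*One test function.* Fix $f\in\mathcal F$, and let $r$ be its residual after projection onto $V$ in $L_2(P)$. Stage $k$ changes $\sum_iw_if(z_i)$ by $\sum_{i\in J}w_i\chi_ir(z_i)$. By Lemma 2, the conditional second moment of this change is at most

$$64\sum_{i\in J}w_i^2r(z_i)^2\le\frac{128}{K_{k-1}}\sum_iw_ir(z_i)^2.$$

Take expectations and use $\sum_{k\ge1}1/K_{k-1}=8/\tau$. This gives

$$\mathbb E\Delta_j(f)=0,\qquad\mathbb E\Delta_j(f)^2\le\sigma^2,\qquad\sigma=32\,d_n(P)/\sqrt\tau.\tag{5}$$

*All straggler sets.* Put $t=\sqrt{s/q}$, $\lambda=\frac\sigma2(t-1/t)$ and $\psi(y)=\max\{y-\lambda,0\}$. Every set $S$ of size $q$ satisfies

$$\frac1q\sum_{j\in S}\Delta_j(f)\le\lambda+\frac1q\sum_{j=1}^m\psi(\Delta_j(f)).$$

By (5), $\mathbb E\psi(\Delta_j(f))\le\frac12(\sqrt{\sigma^2+\lambda^2}-\lambda)=\sigma/(2t)$. Since $m/q=1+t^2$, we have $\lambda+\frac mq\cdot\frac{\sigma}{2t}=\sigma t$. The rows are independent and $\psi$ is 1-Lipschitz. Symmetrization and contraction therefore give

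$$\mathbb E\operatorname{err}_q(W)\le\sigma t+\frac2q\,\mathbb E\sup_f\sum_j\xi_j\Delta_j(f),\tag{6}$$

where the $\xi_j$ are independent random signs.

*All test functions.* Split the last sum by stages. Conditionally on the signs and the earlier stages, the contribution of stage $k$ is

$$\sup_f\sum_j\sum_{i\in J_j}w_{ji}\,\xi_j\chi_{ji}\,f(z_i).$$

This is a convex function of the independent vectors $\xi_j\chi_j$, which have the same laws as the $\chi_j$. By Lemma 2 we may replace them, one at a time, by independent copies of $8\gamma$. The squares of the coefficients $w_{ji}$ sum to at most $2m/K_{k-1}$. By (4), the last term of (6) is thus at most

$$\frac{16\Gamma}q\sum_{k\ge1}\sqrt{\frac{2m}{K_{k-1}}}\le\frac{351\,\Gamma}q\sqrt{\frac m\tau}.\qquad∎$$

### B. A Matching Converse

**Theorem 2.** *For every $\tau\ge1$ and every sufficiently large $N$, there is a dataset of size $N$ with the following property. For every $m$ and every real placement $W$ of load $\tau$, some $f\in\mathcal F$ satisfies*

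$$\Delta_j(f)\ge c\,\delta_{4\tau}/\sqrt\tau\quad\text{for at least }m/4\text{ servers }j.$$

*Consequently, $\operatorname{err}_q(W)\ge\frac c{20}\min\{1,s/q\}\,\delta_{4\tau}/\sqrt\tau$. If $q\le m/4$, every decoder whose output lies in the convex hull of the replies has worst-case error at least $c\,\delta_{4\tau}/\sqrt\tau$.*

The proof uses the maximal minors of the gradient class. Let $D_0=1$, and let $D_k$ be the supremum of $|\det(f_a(z_b))_{a,b\le k}|$ over $f_a\in\mathcal F$ and $z_b\in\mathcal Z$.

**Lemma 3.** *If $0<\delta<\delta_n$, then $D_n\ge\sqrt{k!}\,\delta^kD_{n-k}$ for $1\le k\le n$.*

*Proof.* Choose $Q$ with $d_n(Q)>\delta$. Fix $f_1,\dots,f_{n-k}$ and $z_1,\dots,z_{n-k}$ whose evaluation matrix $M_0$ is invertible. Choose $f_{n-k+1},\dots,f_n\in\mathcal F$ in turn, each at $L_2(Q)$-distance more than $\delta$ from the span of all its predecessors.

From each new $f_a$, subtract the element of $\operatorname{span}(f_1,\dots,f_{n-k})$ that agrees with it at $z_1,\dots,z_{n-k}$. Call the result $\tilde f_a$. Each $\tilde f_a$ is still at distance more than $\delta$ from the span of the earlier ones, so their Gram determinant is at least $\delta^{2k}$.

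Draw $Z_1,\dots,Z_k$ independently from $Q$. Expanding the determinant gives Andréief's identity,

$$\mathbb E\det\big(\tilde f_a(Z_b)\big)^2=k!\,\det\big(\langle\tilde f_a,\tilde f_{a'}\rangle_{L_2(Q)}\big)\ge k!\,\delta^{2k}.$$

By row operations, the determinant of the full $n\times n$ evaluation matrix is $\det M_0\cdot\det(\tilde f_a(Z_b))$. Taking the supremum over $M_0$ proves the claim. ∎

*Proof of Theorem 2.* Let $n=4\tau$. We may assume that $\delta_n>0$, and we put $\delta=\delta_n/2$. By Lemma 3, $D_n>0$. Choose an $n\times n$ matrix $M=(f_a(z_b))$ with $|\det M|\ge D_n/2$. By Jacobi's identity for complementary minors and Lemma 3, every $\tau\times\tau$ minor of $M^{-1}$ has absolute value at most

$$\frac{D_{n-\tau}}{|\det M|}\le\mu:=\frac2{\sqrt{\tau!}\,\delta^\tau}.\tag{7}$$

The dataset will consist of copies of $z_1,\dots,z_n$, and it remains to choose their proportions.

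Fix $\epsilon>0$. Call $p\in\mathbb R^n$ *easy* if there is a $\tau$-sparse vector $w$ such that at least $2\tau$ coordinates of $M(w-p)$ have absolute value at most $\epsilon$. The easy vectors form the union of the closed sets

$$U_{I,J}+M^{-1}[-\epsilon,\epsilon]^n,\qquad U_{I,J}=\mathbb R^J+M^{-1}\mathbb R^I,$$

over $I,J\subseteq[n]$ with $|I|=2\tau$ and $|J|=\tau$. Here $\mathbb R^I$ and $\mathbb R^J$ are coordinate subspaces. There are at most $4^n$ such sets.

Since $\dim U_{I,J}\le3\tau$, there is a $\tau\times n$ matrix $O$ with orthonormal rows that annihilates $U_{I,J}$. It maps the corresponding set onto the zonotope $OM^{-1}[-\epsilon,\epsilon]^n$. The volume of this zonotope is $(2\epsilon)^\tau$ times the sum of the absolute values of the maximal minors of $OM^{-1}$. By Cauchy–Binet and (7), the volume is at most $(2\epsilon)^\tau4^n\mu$.

Draw $p$ uniformly from $[0,1/n]^n$. Its density is at most $3^n$ times that of the Gaussian with the same center and covariance $n^{-2}I$. Hence $Op$ has density at most $3^nn^\tau$. Using $\tau!\ge(\tau/e)^\tau$, we obtain

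$$\Pr[p\text{ is easy}]\le48^n(2n\epsilon)^\tau\mu\le\big(C_0\,\epsilon\sqrt\tau/\delta\big)^\tau$$

for an absolute constant $C_0$. Take $\epsilon=\delta/(2C_0\sqrt\tau)$. Then some $p\in[0,1/n]^n$ is not easy, and in particular $p\ne0$.

Multiplying by a factor of at least one preserves this property, so some probability vector is not easy. The property is also open. For every large $N$, it therefore holds for a probability vector $p$ with $Np$ integral. Our dataset contains $Np_b$ copies of $z_b$.

Given $W$, merge the weights of equal points. Each row becomes a $\tau$-sparse vector $w_j\in\mathbb R^n$, and $\Delta_j(f_a)=(M(w_j-p))_a$. For each $j$, more than half of the indices $a$ satisfy $|\Delta_j(f_a)|>\epsilon$. Some index $a$ therefore satisfies this for at least $m/2$ servers, and one of $\pm f_a$ proves the first assertion.

Lemma 1 gives the bound on $\operatorname{err}_q$. For the last assertion, the adversary lets only servers with $\Delta_j(f)\ge\epsilon$ respond. ∎

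Letting $m\to\infty$ in Theorems 1 and 2 gives our main result.

**Corollary 1.** *For every loss with a bounded measurable gradient class and every $\tau\ge64$, the floor satisfies (1).*

### C. GC without Redundancy

We next replace weighted placements by partitions. Say that $\mathcal D$ has *$(B,\eta)$-features* if there are vectors $\phi_1,\dots,\phi_N$ of norm at most one in a Hilbert space, such that every $f\in\mathcal F$ can be written as

$$f(z_i)=\langle c_f,\phi_i\rangle+r_f(i),\qquad\|c_f\|\le B,\qquad\frac1N\sum_ir_f(i)^2\le\eta^2.\tag{8}$$

We may restrict to the span of the $\phi_i$. Their second moment matrix has trace at most one, so its $(n+1)$-st eigenvalue is at most $1/(n+1)$. Projecting $c_f$ onto the top $n$ eigenvectors gives

$$d_n(P)\le\eta+B/\sqrt{n+1}.\tag{9}$$

The partition is built by knockout tournaments, one for each point. All matches of a round are decided together.

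> **Algorithm 2: Tournament Partition**
>
> **Input:** $m=2^H$, $N=m\tau$, and features $\phi_1,\dots,\phi_N$.
>
> **Initialize:** every server is its own group and holds every point. Set $n_k=N/2^k$.
>
> **For** $k=0,\dots,H-1$:
> 1. Merge the groups in pairs. In each merged group, each point $i$ is held by exactly two servers $j,j'$, with weight $1/n_k$. This defines a match $e$, with $i_e=i$ and $b_e=\mathbf e_j-\mathbf e_{j'}\in\mathbb R^m$.
> 2. Run the Gram–Schmidt walk on $v_e=\frac13(\mathbf e_e,\ b_e\otimes\phi_{i_e},\ b_e)$, where the $\mathbf e_e$ are orthonormal.
> 3. If $\chi_e=1$, server $j$ keeps the point, and otherwise $j'$ does. The weight of the surviving copy doubles.
>
> **Finally,** move surplus points from servers with more than $\tau$ points to servers with fewer.

**Theorem 3.** *Let $m$ be a power of two, and let $\mathcal D$ have size $N=m\tau$ and $(B,\eta)$-features. Given the inner products of the features, Algorithm 2 uses polynomially many arithmetic operations and returns a partition with*

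$$\mathbb E\operatorname{imb}(W)\le C\Big(\frac B\tau+\frac\eta{\sqrt\tau}+\frac\Gamma{\sqrt N}\Big).$$

*Proof.* The imbalance is the supremum of $\frac1m\sum_j\xi_j\Delta_j(f)$ over $\xi\in\{\pm1\}^m$ and $f\in\mathcal F$, and it is initially zero. Round $k$ has $mn_k/2$ matches, with each point in equally many. It changes this expression by $Z(\xi,f)/(mn_k)$, where

$$Z(\xi,f)=\sum_e\chi_e\langle\xi,b_e\rangle f(z_{i_e}).$$

Condition on the earlier rounds, and define

$$y=3\big((\langle\xi,b_e\rangle r_f(i_e))_e,\ \xi\otimes c_f,\ 0\big),\qquad y'=3\big((\langle\xi,b_e\rangle f(z_{i_e}))_e,\ 0,\ 0\big).$$

Both vectors have inner product $\langle\xi,b_e\rangle f(z_{i_e})$ with $v_e$. Let $\Pi$ be the orthogonal projection onto the span of the $v_e$. Then $\Pi y=\Pi y'$ and $Z=\langle\sum_e\chi_ev_e,\Pi y\rangle$. Since $\|v_e\|\le1$, the two results of Subsection II-D give

$$\mathbb E\sup_{\xi,f}Z(\xi,f)\le C\,\mathbb E\max_\xi G_\xi,\qquad G_\xi=\sup_f\langle\gamma,\Pi y\rangle.$$

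We bound the mean of $G_\xi$ through $y'$, and its fluctuations through $y$. Jensen's inequality and (4) give

$$\mathbb EG_\xi\le\mathbb E\sup_f\langle\gamma,y'\rangle\le C\Gamma\sqrt{mn_k}.$$

The Lipschitz constant of $G_\xi$ as a function of $\gamma$ is at most $\sup_f\|y\|\le C(\eta\sqrt{mn_k}+B\sqrt m)$. By Gaussian concentration, maximizing over the $2^m$ choices of $\xi$ adds at most $C\sqrt m$ times this constant. The expected contribution of round $k$ is therefore at most

$$C\Big(\frac\Gamma{\sqrt{mn_k}}+\frac\eta{\sqrt{n_k}}+\frac B{n_k}\Big).$$

The values of $n_k$ are $2\tau,4\tau,\dots$, so these contributions sum geometrically to the claimed bound.

It remains to account for the final step. Before it, the number of points on server $j$ differs from $\tau$ by $\tau\sum_kn_k^{-1}\sum_e\chi_e(b_e)_j$. Because of the third component of $v_e$, each inner sum has expected absolute value at most $C$. The set $T$ of moved points thus has $\mathbb E|T|\le Cm$. Moving them changes the imbalance by at most

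$$\frac2N\sup_f\sum_{i\in T}|f(z_i)|\le\frac{2B|T|}N+2\eta\sqrt{\frac{|T|}N},$$

whose expectation is at most $C(B/\tau+\eta/\sqrt\tau)$. ∎

Power-law decay of the widths always yields suitable features. Appendix B constructs them by repeatedly setting aside the points of large leverage.

**Proposition 1.** *Suppose that $\delta_n\le A(n+1)^{-\theta}$ for all $n\ge0$, where $0\le\theta<1/2$. For every $\tau\ge1$, every dataset has $(B,\eta)$-features with $B\le C_\theta A\tau^{1/2-\theta}$ and $\eta\le C_\theta A\tau^{-\theta}$.*

**Corollary 2.** *Suppose that $\mathcal E(\tau)=O(\tau^{-\alpha})$ with $1/2\le\alpha<1$. If $m$ is a power of two, every dataset of size $N=m\tau$ has a partition with $\operatorname{imb}(W)=O(\tau^{-\alpha}+\Gamma/\sqrt N)$. The implied constant depends only on $\mathcal F$ and $\alpha$.*

*Proof.* Theorem 2 and the monotonicity of the widths give $\delta_n=O((n+1)^{1/2-\alpha})$. Apply Proposition 1 and Theorem 3. ∎

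### D. Synopsis

Lemma 1 reduces adversarial stragglers to imbalance. Theorems 1 and 2 identify the smallest worst-case imbalance with a Kolmogorov width. Corollary 2 shows that weights and replication are unnecessary for any power law slower than $1/\tau$. The guarantees are uniform in $x$, so they hold at every step of an iterative method that stays in $\mathcal X$, even if the adversary sees the iterates.

Small imbalance also protects against false replies, by the resilience argument of [24]. Suppose that at most $m/4$ of the replies $y_j$ are arbitrary. Choose a vector $\hat g$ and a set $T$ of at least $3m/4$ servers to minimize $\sup_{\|v\|\le1}\sum_{j\in T}|\langle y_j-\hat g,v\rangle|$. The true gradient and the honest servers show that the minimum is at most $m\operatorname{imb}(W)$. At least $m/2$ members of $T$ are honest, so the triangle inequality gives $\|\hat g-g(x)\|\le4\operatorname{imb}(W)$. This rule is a decoder, and we do not claim that it is efficient.

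## IV. Generalized Linear Models

Let $\ell(x;a)=\varphi(\langle a,x\rangle)$, where $\varphi\in C^1(\mathbb R)$, $\|a\|\le1$ and $\|x\|\le R$. Binary labels are absorbed into the sign of $a$. We let $a$ and $x$ range over the sequence space $\ell_2$, so the worst case covers all finite dimensions. With $h(t)=\varphi'(Rt)$, the gradient class is

$$\mathcal F=\{a\mapsto h(\langle a,u\rangle)\langle a,v\rangle:\ \|u\|,\|v\|\le1\}.$$

**Remark 1.** Suppose that $W$ is chosen independently of the data, that its rows are probability vectors, and that $N\ge2\tau$. Take $a_i=\pm\mathbf e_1$ with independent random signs, and take $x=0$ and $v=\mathbf e_1$. Since $\sum_i(W_{ji}-1/N)^2\ge1/(2\tau)$, Khintchine's inequality gives $\mathbb E\operatorname{imb}(W)\ge c|\varphi'(0)|/\sqrt\tau$. By Lemma 1, such placements, including random shuffling, cannot beat $\tau^{-1/2}$ when $\varphi'(0)\ne0$.

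For $0<\theta\le1/2$, let $\Lambda_\theta$ be the closure of $\{\tanh\zeta:|\operatorname{Im}\zeta|\le\pi\theta/2\}$. This is a lens with vertices $\pm1$, whose boundary meets the imaginary axis at $\pm i\tan(\pi\theta/2)$. It is the closed unit disc for $\theta=1/2$, and it shrinks to $[-1,1]$ as $\theta\to0$.

**Theorem 4.**

*(a) If $h$ extends holomorphically to a neighborhood of $\Lambda_\theta$, then $\mathcal E(\tau)=O(\tau^{-1/2-\theta})$. Moreover, if $m$ is a power of two, every dataset of size $N=m\tau$ has a partition with*

$$\operatorname{imb}(W)=O\big(\tau^{-1/2-\theta}+N^{-1/2}\big).$$

*The implied constants depend only on $h$ and $\theta$.*

*(b) If $\mathcal E(\tau)=O(\tau^{-1/2-\theta})$ for some $\theta>0$, then $h$ is real-analytic on $(-1,1)$. Its Taylor series at $t_0$ has radius of convergence at least $\kappa\theta(1-|t_0|)$, where $\kappa=\frac12\ln\frac{256}{27}>1.124$.*

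The proof is in Appendix C. For $\theta=1/2$, both terms in part (a) are necessary, even if decoding is allowed.

**Proposition 2.** *Let $m$ be even, $q=m/2$ and $N=m\tau$. There is a dataset of size $N$ on which every placement of load $\tau$, with every decoder that outputs a linear combination of the replies, has worst-case error at least $\frac12|\varphi'(0)|\max\{\tau^{-1},N^{-1/2}\}$. Also, $\mathcal E(\tau)\ge|\varphi'(0)|/(2\tau)$.*

*Proof.* Take $x=0$. If the data are $N$ orthonormal vectors, the responders miss at least $N/2$ of them. The error is then at least $|\varphi'(0)|/\sqrt{2N}$.

If the data are $2\tau$ orthonormal vectors repeated equally often, one of these vectors is stored by at most $m/2$ servers. Silencing them causes error at least $|\varphi'(0)|/(2\tau)$. This argument works for any number of repetitions, so it also bounds the floor. ∎

Define the optimal exponent $\alpha^\star(R)=\sup\{\alpha:\mathcal E(\tau)=O(\tau^{-\alpha})\}$. By (1), it is at least $1/2$.

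**Corollary 3.** *We have $\alpha^\star(R)>1/2$ for every $R>0$ if and only if $\varphi$ is real-analytic on $\mathbb R$. For the squared hinge loss $\varphi(t)=\max\{1-t,0\}^2$ and $R>1$, we have $\alpha^\star(R)=1/2$. For the logistic loss $\varphi(t)=\ln(1+e^{-t})$, we have $\alpha^\star(R)=1$ if $R<\pi$, and*

$$\frac12+\frac2\pi\arctan\frac\pi R\ \le\ \alpha^\star(R)\ \le\ \min\Big\{1,\ \frac12+\frac{2.8}R\Big\}\qquad\text{if }R\ge\pi.$$

*Proof.* A function analytic near $[-1,1]$ is holomorphic near some lens $\Lambda_\theta$. The first two assertions thus follow from Theorem 4.

For the logistic loss, $h(t)=-1/(1+e^{Rt})$ has its poles at the odd multiples of $i\pi/R$. Part (a) applies whenever $\theta\le1/2$ and $\tan(\pi\theta/2)<\pi/R$. Part (b) at $t_0=0$ requires $\kappa\theta\le\pi/R$, and $\pi/\kappa<2.8$. Proposition 2 gives $\alpha^\star(R)\le1$. ∎

Least squares regression with $\|a\|\le1$ and labels $|b|\le1$ is covered directly by Theorem 3. The features $\phi=(a\otimes a,\,ba)/\sqrt2$ give $\eta=0$ and $\Gamma\le B=O(1+R)$.

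## V. Conclusion and Future Work

For decoding-free GC with adversarial stragglers, the worst-case gain from data-dependent placement is a Kolmogorov width. For generalized linear models of arbitrary dimension, analytic losses admit a polynomial gain, and it requires no redundancy. A loss that fails to be analytic inside its range of margins admits no such gain.

Several questions remain open:

- We have not determined the logistic exponent exactly for $R>\pi$. For large $R$, its excess over $1/2$ lies between about $2/R$ and $2.8/R$.
- Theorems 1 and 2 match when $s/q$ is a constant, but not as it tends to zero or infinity.
- Theorem 2 does not cover decoding with negative coefficients, or servers that store synthetic points.
- Algorithm 1 and Proposition 1 need near-optimal subspaces, which we do not know how to compute efficiently for a general loss.

## Appendix A. Proof of Lemma 2

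Let $E'$ consist of the vectors in $E$ whose coordinates sum to zero. Its codimension is at most $K/16$. Run a Brownian motion in $E'$ from the origin. Whenever a coordinate reaches $\pm1$, freeze it and continue in the subspace of $E'$ on which all frozen coordinates vanish.

This defines $Y_t=\int_0^t\Pi_u\,dB_u$, where $B$ is a standard Brownian motion and each $\Pi_u$ is an orthogonal projection. The process is symmetric and stays in $E'\cap[-1,1]^K$.

The number $U_t$ of unfrozen coordinates is nonincreasing, so

$$K\ge\mathbb E\|Y_{16}\|^2=\int_0^{16}\mathbb E\operatorname{rank}\Pi_u\,du\ge16\,(\mathbb EU_{16}-K/16).$$

Hence $\mathbb EU_{16}\le K/8$, and the symmetric event $\{U_{16}\le K/4\}$ has probability $\varrho\ge1/2$. Let $\chi$ be $Y_{16}$ conditioned on this event.

Suppose $\chi$ has $n_\pm$ coordinates equal to $\pm1$. Its coordinates sum to zero, so $n_+\le n_-+U_{16}$. Thus $K\le2n_-+2U_{16}$, which gives $n_-\ge K/4$.

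For the comparison with a Gaussian, we use a standard reflection argument. The vector $Y_{16}$ is the average of $B_{16}$ and $\int_0^{16}(2\Pi_u-I)\,dB_u$. Since $2\Pi_u-I$ is orthogonal, Lévy's characterization shows that both have the law of $4\gamma$. For convex $\Psi$, it follows that

$$\mathbb E\Psi(8\gamma)\ge\mathbb E\Psi(2Y_{16})\ge\varrho\,\mathbb E\Psi(2\chi)+(1-\varrho)\Psi(0)\ge\mathbb E\Psi(2\varrho\chi)\ge\mathbb E\Psi(\chi).$$

The second step is Jensen's inequality on the complementary event, where $Y_{16}$ has mean zero. The last step holds because $\lambda\mapsto\mathbb E\Psi(\lambda\chi)$ is even and convex, and $2\varrho\ge1$. ∎

## Appendix B. Proof of Proposition 1

Put $\beta=1/2-\theta>0$. Consider any sub-dataset, with empirical measure $Q$, and an integer $l\ge0$. For $0\le k\le l$, let $V_k$ attain $d_{2^k-1}(Q)$, and let $f_k$ be the projection of $f$ onto $V_k$. Then $f_0=0$ and $\|f-f_k\|_{L_2(Q)}\le A2^{-k\theta}$.

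The difference $f_k-f_{k-1}$ has norm at most $3A2^{-k\theta}$, and it lies in $V_k+V_{k-1}$. Let $\psi_k(z)$ list the values at $z$ of an orthonormal basis of that space. Up to normalization, $\|\psi_k(z)\|^2$ is the leverage score of $z$, and $\mathbb E_Q\|\psi_k\|^2\le2^{k+1}$. Define

$$\phi(z)=\bigoplus_{k=1}^l\omega_k\psi_k(z),\qquad\omega_k^2=\tfrac14(1-2^{-\beta})\,2^{-k-(l-k)\beta}.$$

Then $\mathbb E_Q\|\phi\|^2\le1/2$, so at least half of the points have $\|\phi\|\le1$. Also $f_l=\langle c_f,\phi\rangle$, where

$$\|c_f\|^2\le9A^2\sum_{k=1}^l\omega_k^{-2}2^{-2k\theta}\le C_\theta A^22^{2l\beta}.$$

Let $L=\lceil\log_2\tau\rceil$. At step $j=0,\dots,L$, apply this construction with $l=L-j$ to the points that have no feature yet. Assign features to those with $\|\phi\|\le1$, using a new orthogonal space at each step. At most $2^{-j}N$ points enter step $j$. At the last step $\phi=0$, so all remaining points receive a feature.

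Concatenating the vectors $c_f$ gives (8), with

$$B^2\le C_\theta A^2\sum_{j=0}^L2^{2(L-j)\beta},\qquad\eta^2\le A^2\sum_{j=0}^L2^{-j-2(L-j)\theta}.$$

Both sums are geometric, with ratio $2^{-2\beta}<1$. This proves the claim. ∎

## Appendix C. Proof of Theorem 4

In this appendix, constants may depend on $h$ and $\theta$.

### Part (a)

*The sampling term.* Let $L_0$ bound both $|h|$ and its Lipschitz constant on $[-1,1]$. Then

$$\big(h(\langle a,u\rangle)\langle a,v\rangle-h(\langle a,u'\rangle)\langle a,v'\rangle\big)^2\le2L_0^2\big(\langle a,u-u'\rangle^2+\langle a,v-v'\rangle^2\big).$$

Compare the process in (4) with $\sqrt2L_0\sum_ec_e(\gamma_e\langle a_{i_e},u\rangle+\gamma'_e\langle a_{i_e},v\rangle)$, where $\gamma'$ is an independent copy of $\gamma$. The Sudakov–Fernique inequality gives $\Gamma\le2\sqrt2L_0$.

*Features from a power series.* Suppose that a real series $p(t)=\sum_kp_kt^k$ satisfies $\sum_k|p_k|\le B$, and that $|h-p|\le\eta$ on $[-1,1]$. Then (8) holds with

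$$\phi(a)=B^{-1/2}\bigoplus_k|p_k|^{1/2}a^{\otimes(k+1)},\qquad c_f=B^{1/2}\bigoplus_k\operatorname{sgn}(p_k)|p_k|^{1/2}\,u^{\otimes k}\otimes v.$$

By (9) and Theorems 1 and 3, it suffices to find such a series with $\eta=O(\tau^{-\theta})$ and $B=O(\tau^{1/2-\theta})$. For $\theta=1/2$, take the Taylor series of $h$.

*The series for $\theta<1/2$.* By compactness, $h$ is holomorphic near $\Lambda_{\theta'}$ for some $\theta'\in(\theta,1/2)$. Put $\beta=\pi\theta'/2$. By Hermite interpolation at $\pm1$, write $h=h_0+(1-t^2)^2h_1$, where $h_0$ is a real cubic and $h_1$ is holomorphic near $\Lambda_{\theta'}$.

The function $\Phi(\zeta)=h_1(\tanh\zeta)/\cosh^2\zeta$ is holomorphic near the strip $|\operatorname{Im}\zeta|\le\beta$, and is $O(e^{-2|\operatorname{Re}\zeta|})$ on it. Shifting the contour shows that, for real $\zeta$,

$$\Phi(\zeta)=\int\hat\Phi(\omega)e^{i\omega\zeta}\,d\omega,\qquad|\hat\Phi(\omega)|\le Ce^{-\beta|\omega|}.$$

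Let $\Phi_\Omega$ be the entire function obtained by restricting this integral to $|\omega|\le\Omega$. It is real on the real axis. Define

$$p(t)=h_0(t)+(1-t^2)\,\Phi_\Omega(\operatorname{artanh}t).$$

On $(-1,1)$, we have $|h-p|\le Ce^{-\beta\Omega}$. In the open unit disc, $|\operatorname{Im}\operatorname{artanh}t|<\pi/4$ and $p'=h_0'-2t\Phi_\Omega+\Phi_\Omega'$. Therefore

$$|p|+|p'|\le C(1+\Omega)e^{(\pi/4-\beta)\Omega}$$

there. By Cauchy–Schwarz and Parseval, $\sum_k|p_k|\le|p(0)|+\frac\pi{\sqrt6}\sup|p'|$. The approximation bound then extends to $t=\pm1$ by continuity.

Take $\Omega=\frac2\pi\ln\tau$. This gives $\eta=O(\tau^{-\theta'})$ and $B=O(\tau^{1/2-\theta'}\ln(e\tau))$, which suffices because $\theta'>\theta$. ∎

### Part (b)

By Theorem 2, $\delta_n=O(n^{-\theta})$. Fix $t_0\in(-1,1)$ and $0<\rho<1-|t_0|$, and let $F(t)=h(t_0+\rho t)$. For $\nu\ge0$, write $\|p\|_\nu^2=\int_{-1}^1p(t)^2(1-t^2)^\nu\,dt$.

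*Small widths give polynomial approximations.* For unit vectors $a',u'\in\mathbb R^d$, take

$$a=\big(\sqrt{1-\rho},\ \sqrt\rho\,a'\big),\qquad u=\big(t_0/\sqrt{1-\rho},\ \sqrt\rho\,u'\big),\qquad v=(1,0).$$

These vectors have norm at most one. The corresponding member of $\mathcal F$ is $\sqrt{1-\rho}\,F(\langle a',u'\rangle)$.

Let $a'$ and $u'$ be uniform on the sphere. By the Funk–Hecke formula [25],

$$F(\langle a',u'\rangle)=\sum_l\lambda_l\sum_{j=1}^{N_l}Y_{lj}(a')Y_{lj}(u')$$

in $L_2$. Here the $Y_{lj}$ are orthonormal spherical harmonics of degree $l$, and $N_l\ge\binom{l+d-2}l$. For every subspace $V$ of dimension at most $n$,

$$\mathbb E_{u'}\operatorname{dist}\big(F(\langle\cdot,u'\rangle),V\big)^2=\sum_{l,j}\lambda_l^2\operatorname{dist}(Y_{lj},V)^2\ge\sum_{l>k}\lambda_l^2(N_l-n).$$

Choose $d=3k$ and $n=\lfloor\frac12\binom{4k-2}k\rfloor=e^{2\kappa k+o(k)}$. The right side is then at least $\frac12\sum_{l>k}\lambda_l^2N_l$.

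The sum $\sum_{l>k}\lambda_l^2N_l$ is the squared error of the degree-$k$ Gegenbauer truncation $F_k$ of $F$, under the law of $\langle a',u'\rangle$. That law has density proportional to $(1-t^2)^{\nu_k}$, where $\nu_k=(3k-3)/2$, and the integral of this weight is at most $2$. Consequently,

$$\|F-F_k\|_{\nu_k}\le\frac{2\delta_n}{\sqrt{1-\rho}}\le e^{-2\kappa\theta k+o(k)}.\tag{10}$$

*Growth of polynomials.* If $\deg p\le k$, then $\|p'\|_{\nu+1}^2\le k(k+2\nu+1)\|p\|_\nu^2$. This follows by expanding $p$ in Gegenbauer polynomials $P_l$, which satisfy

$$\big((1-t^2)^{\nu+1}P_l'\big)'=-l(l+2\nu+1)(1-t^2)^\nu P_l.$$

Apply this inequality repeatedly, starting from $\nu=\nu_k$. The successive factors are $(k-i)(4k-2+i)\le4k^2$, so $\|p^{(j)}\|_{\nu_k+j}\le(2k)^j\|p\|_{\nu_k}$.

On $I=[0,1/(2\sqrt k)]$, the weights with $j\le k+1$ are at least $1/4$. For $j\le k$, we thus have

$$|p^{(j)}(0)|\le|I|^{-1/2}\|p^{(j)}\|_{L_2(I)}+|I|^{1/2}\|p^{(j+1)}\|_{L_2(I)}\le Ck(2k)^j\|p\|_{\nu_k}.$$

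Summing the Taylor expansion gives

$$|p(t)|\le Ck\,e^{2k|t|}\,\|p\|_{\nu_k}\qquad\text{for all }t\in\mathbb C.\tag{11}$$

*Conclusion.* The norms $\|\cdot\|_\nu$ decrease with $\nu$, so (10) gives $\|F_k-F_{k-1}\|_{\nu_k}\le e^{-2\kappa\theta k+o(k)}$. By (11), the polynomials $F_k$ converge locally uniformly in the disc $|t|<\kappa\theta$ to a holomorphic function.

For sufficiently small $b>0$, (10) also gives

$$\|F-F_k\|_{L_2[-b,b]}\le(1-b^2)^{-3k/4}e^{-2\kappa\theta k+o(k)}\longrightarrow0.$$

Since $F$ is continuous, it agrees with the holomorphic limit near $0$. Thus $h$ is analytic at $t_0$, and its Taylor series there has radius at least $\rho\kappa\theta$. Letting $\rho\uparrow1-|t_0|$ completes the proof. ∎
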